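# The Minimax Cost of Extreme Propensity and Censoring Scores in Estimating Counterfactual Survival Functions Without an Outcome Model

Claude

*Autonomous unpublished manuscript*

**Running head:** Minimax Weighting with Survival Outcomes

**Abbreviations:**

IPCW: inverse probability of censoring weighting

IPTW: inverse probability of treatment weighting

OW: overlap weighting

PS: propensity score

**Abstract**

Weighting estimators of counterfactual survival functions divide by two estimated probabilities, the propensity score and the censoring score. Either can be close to zero. We determine, up to universal constants, how accurately the survival functions can be estimated when both scores must be learned, both may be arbitrarily extreme, and the outcome distribution is unrestricted. Censoring may depend on time-varying covariates. With $n$ subjects and a score model of effective dimension $D\ge\log n$, the attainable uniform error is $\sqrt{V/n}+bD/n$. Here $b$ is the weight level exceeded by a fraction $bD/n$ of the target population, and $V$ is the target-population mean of the weights capped at $b$. Our estimator trims on the order of $D$ weights and removes the first-order bias through a sequential imputation rule. For every distribution of the weights, a matching lower bound holds for some model of that dimension. The formula shows that extreme scores can slow the rate for the overall population even when inverse probability weighting has finite variance. When only the propensity scores are extreme, overlap weighting is rate-optimal among all balancing weights, without homoscedasticity.

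## INTRODUCTION

Counterfactual survival functions are often estimated by combining propensity score (PS) weighting with inverse probability of censoring weighting (IPCW) [1-3]. This approach requires no model for the outcome or for the evolution of the covariates [4]. Its weakness is that the weights can be very large. Trimming [5] and overlap weighting (OW) [6] respond by changing the target population. Cheng et al. [1] proposed two IPCW estimators for general balancing weights. They proved that OW minimizes the asymptotic variance under homoscedasticity, and found in simulations that it also has less bias than inverse probability of treatment weighting (IPTW). Their theory, however, keeps the PS bounded away from 0 and 1 and uses score models of fixed dimension. It does not determine how much accuracy is lost when scores are both extreme and estimated.

Earlier work treats parts of this question. For uncensored outcomes, Khan and Tamer [7] showed that extreme PS values can preclude root-$n$ estimation. Ma and Wang [8] and Chaudhuri and Hill [9] analyzed trimming with known or parametric scores, the latter using order statistics. Dorn [10] allowed flexible scores under weak overlap, given a sufficiently accurate outcome regression. Tenkorang et al. [11] showed that extreme censoring scores can make the efficiency bound for OW infinite. Inference for their censoring-adjusted target requires treatment positivity and rate conditions involving an outcome model. Such conditions are particularly delicate in continuous time [12].

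A second line of work removes the first-order error of one nuisance function without estimating the other. Wang and Shah [13] did so for a sparse logistic PS bounded away from 0 and 1. Gu et al. [14] did so for general outcome regression classes. These are the closest precedents for our bias bound. Both concern uncensored outcomes with adequate overlap.

In this article, we obtain one finite-sample rate that accounts jointly for the target population, the tails of both scores, and the complexity of their model. It holds for the entire survival function under continuous-time censoring with time-varying covariates. The construction starts from the two estimators of [1], which correspond to opposite imputations for a subject who leaves observation. A learned imputation between these extremes can cancel the first-order bias for all candidate scores at once, even if it predicts the outcome poorly.

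## METHODS

### *Notations and Estimands*

Consider $n\ge5$ independent subjects and a horizon $\tau$. A subject's full data $F$ consist of baseline covariates $X$ and, for $a=0,1$, a potential failure time $T^{(a)}>0$ and covariate process $L^{(a)}$. **The distribution of $F$ is unrestricted.** Write $\tau_a=\min(T^{(a)},\tau)$. The history at time $u$ is $(X,\{L^{(a)}(s):s<u\})$.

A *design* $g$ consists of treatment probabilities $e_{g,1}(X)=1-e_{g,0}(X)$ and censoring hazards $\lambda_{g,a}(u)$, which are functions of $u$ and the history at $u$. Given $F$, treatment $A=a$ is assigned with probability $e_{g,a}(X)$. The censoring time $C$ then has hazard $\lambda_{g,a}$ on $(0,\tau_a]$. This encodes consistency, conditional exchangeability, and covariate-dependent censoring. Let

$$\pi_{g,a}(u)=e_{g,a}(X)\exp\Big\{-\int_0^u\lambda_{g,a}(s)\,ds\Big\}.$$

We require $0<e_{g,a}<1$ and finite cumulative hazards, but impose no quantitative positivity. For the true design $g^*$ we omit the subscript, and we write $e=e_1$.

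We observe $A$, $U=\min(C,\tau_A)$, the history at $U$, the complete-case indicator $\delta=I(C>\tau_A)$, and whether follow-up ended in failure. The likelihood of the design, $p_g=\pi_{g,A}(U)\lambda_{g,A}(U)^{1-\delta}$, is therefore observable. All functions are taken to be jointly measurable.

A tilting function $h(X)\ge0$ with $\kappa=Eh\in(0,\infty)$ defines a target population with expectation $E_h(\cdot)=E(h\,\cdot)/\kappa$. The estimands are

$$S_h^{(a)}(t)=P_h(T^{(a)}>t),\qquad \Delta_h(t)=S_h^{(1)}(t)-S_h^{(0)}(t),\qquad 0\le t\le\tau .$$

### *Balancing Weights and Their Critical Level*

We treat two cases.

*Known tilt.* The function $h$ is specified in advance. This includes IPTW ($h=1$) and, conditionally, any trimming or weighting rule fitted on separate data.

*Overlap tilt.* Here $h=e(1-e)$, with $e$ the true, unknown PS.

In either case, let $\pi_\wedge=\min_a\pi_a(\tau_a)$, and let $\mathcal W=h/(\kappa\pi_\wedge)$ be the larger of a subject's two potential normalized weights. Given $D$, define

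$$b=\inf\Big\{x>0:P_h(\mathcal W>x)\le \frac{xD}{n}\Big\},\qquad V=E_h\min(\mathcal W,b),\qquad \mathcal R_h=\sqrt{\frac Vn}+\frac{bD}{n}. \tag{1}$$

### *Models for the Scores*

Let $H^2(g,g'\mid F)=\int(\sqrt{p_g}-\sqrt{p_{g'}})^2$ be the squared Hellinger distance given $F$, and let $H^2(g,g')$ be its expectation. The analyst specifies a number $D\in[\log n,n]$ and finite sets of designs $\mathcal G_0,\dots,\mathcal G_J$, where $J=\lceil\log_2(n/D)\rceil$. Our only modeling assumption is

$$\log|\mathcal G_j|\le2^jD,\qquad \sum_{j=0}^J2^{j/2}\alpha_j\le\sqrt{D/n},\qquad\text{where }\alpha_j=\min_{g\in\mathcal G_j}H(g,g^*). \tag{2}$$

We call $D$ the *effective dimension*. Taking the $\mathcal G_j$ to be nets gives the following examples.

- Any family of at most $\exp(D)$ designs that contains $g^*$ satisfies (2).
- A $p$-parameter family that is Lipschitz in $H$, with Lipschitz constant and diameter polynomial in $n$, has $D=O(p\log n)$. This covers the logistic and Weibull regressions of [1] on compact parameter sets, with square-integrable covariates.
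- Changing the PS logit and the log hazards uniformly by at most $x$ moves the design by at most $x$ in $H$, by identity (6) below. If these functions lie in a $\beta$-Hölder ball on $[0,1]^d$, we may therefore take $D\asymp n^{d/(2\beta+d)}$ for $\beta>d/2$, and $D\asymp n^{1-\beta/d}$ for $\beta<d/2$.

### *Combining Weighting, Trimming, and Imputation*

Divide the sample into five parts of size $n_0=\lfloor n/5\rfloor$, one for each step. Ties are broken in a fixed order.

*Step 1: fit the scores.* We use the robust criterion of Baraud and Birgé [15]:

$$\hat g=\arg\min_{g\in\mathcal G_0}\max_{g'\in\mathcal G_0}Q(g,g'),\qquad Q(g,g')=\sum_i\frac{\sqrt{p_{g',i}}-\sqrt{p_{g,i}}}{\sqrt{p_{g',i}}+\sqrt{p_{g,i}}},$$

with $0/0=0$. Hats denote scores computed from $\hat g$. Put $\hat h=h$ for a known tilt and $\hat h=\hat e(1-\hat e)$ for the overlap tilt.

*Step 2: choose the cutoff.* Compute the weights $\hat w=\hat h/\hat\pi_A(U)$. Let $w_{(k)}$ be the $k$th largest, where $k=\lceil c_0D\rceil$ and $c_0$ is a universal constant. Set $B=2w_{(k)}$ for a known tilt and $B=\max(2w_{(k)},1)$ for the overlap tilt. Define

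$$\bar h=\hat h\,I(\hat h<B\min_a\hat e_a),\qquad \tilde h=\begin{cases}\bar h&\text{(known tilt)},\\(A-\hat e)^2&\text{(overlap tilt)}.\end{cases}$$

The remaining steps are carried out separately for each arm $a$.

*Step 3: trim follow-up and form a time grid.* Let $T'$ be the smaller of $T^{(a)}$ and the first time $u\le\tau_a$, if any, at which $\bar h/\hat\pi_a(u)$ reaches $B$. Put $\sigma=\min(T',\tau)$ and $Y(t)=I(T'>t)$. The grid $\mathcal T$ consists of 0 and the values $T'\le\tau$ among subjects in the third part with $A=a$ and $C>\sigma$.

Define a weight process with values in $[0,B]$ by

$$W(0-)=\tilde h,\qquad W(u)=I(A=a,C>u)\,\bar h/\hat\pi_a(u),\quad 0\le u\le\sigma .$$

An *imputation rule* $m(u,t)\in[0,1]$ depends on the history at $u$ and is nonincreasing in $t\in\mathcal T$. It gives the observable augmented contribution [3]

$$Z_m(t)=W(\sigma)Y(t)-\int_{[0,\sigma]}m(u,t)\,dW(u)=\tilde hY(t)+\int_{[0,\sigma]}\{Y(t)-m(u,t)\}\,dW(u). \tag{3}$$

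Apart from trimming and normalization, $m=1$ gives estimator I of [1], and $m=I(u>t)$ gives estimator II. The first imputes survival beyond the horizon, and the second imputes immediate failure.

*Step 4: learn the imputation rule.* For a design $g$, let $f_g$ be the signed measure on $[0,\sigma]$ with density $\hat\lambda_a-\lambda_{g,a}$ on $(0,\sigma]$ and an atom at 0 of size

$$x_g=\begin{cases}\min(e_{g,a}/\hat e_a,\,2)-1&\text{(known tilt)},\\1-\min(e_{g,1-a}/\hat e_{1-a},\,2)&\text{(overlap tilt)}.\end{cases}$$

This measure is the direction of the bias if $g$ is true. Write $|f|$ for total variation. Let $[f]$ be $f$ switched off when its accumulated variation reaches $1/2$, with a larger initial atom reduced to $\pm1/2$.

A *check* of level $j\in\{0,\dots,J\}$ is a tuple $\ell=(j,g,g',\eta,t)$ with

$$g\in\mathcal G_j,\qquad g'\in\mathcal G_{j-1},\qquad \eta\in\{\pm1,\pm2,\pm4,\dots,\pm2^{2j}\},\qquad t\in\mathcal T,$$

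where $\mathcal G_{-1}=\{\hat g\}$. Its time is $t_\ell=t$ and its direction is $\phi_\ell=[\eta(f_g-f_{g'})]$. Let $\phi_\ell(u)$ denote the atom at $u=0$ and the density at $u>0$. This depends only on the history at $u$. Each check holds a stake $s_\ell$. Initially, level $j$ shares a total stake of $2^{-j-1}$ equally.

Process the fourth part one subject at a time. Before subject $i$, define $m_i(u,\cdot)$, for every $u$ and history, as the nonincreasing function $y:\mathcal T\to\{0,1\}$ that maximizes

$$\sum_\ell s_\ell\,\phi_\ell(u)\,y(t_\ell). \tag{4}$$

Then use that subject's data to multiply each $s_\ell$ by $1+r_{i\ell}$, where

$$r_{i\ell}=\frac{W(\sigma)}B\int\{Y(t_\ell)-m_i(u,t_\ell)\}\,\phi_\ell(du)\in[-\tfrac12,\tfrac12].$$

The output is the average rule $\bar m=n_0^{-1}\sum_im_i$.

This step adapts defensive forecasting [16], the multiplicative update of [17], and online-to-batch conversion for moment conditions [18]. Kim et al. [19] previously used such moment conditions to protect against a class of propensity scores.

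*Step 5: average.* Let $t^-$ be the last grid point not exceeding $t$. On the fifth part, compute $\sum_iZ_{\bar m,i}(t^-)/\sum_i\tilde h_i$ and clip it to $[0,1]$. Its running minimum, a correction suggested in [1], is our estimator $\hat S^{(a)}(t)$. If $k>n_0$, $B=0$, or the denominator vanishes, set $\hat S^{(a)}=1$.

## THEORETICAL RESULTS

### *The minimax rate*

**Theorem 1.** *There are universal constants $c_0$ and $c_1$ such that, under (2), for any known tilt and for the overlap tilt,*

$$E\sup_{0\le t\le\tau}\big|\hat S^{(a)}(t)-S_h^{(a)}(t)\big|\le c_1\mathcal R_h,\qquad a=0,1 .$$

The constants do not depend on the horizon, the hazards, the covariates, or the overlap. The estimator does not use $b$ or $V$, so it adapts to the distribution of the weights. The proof is in Web Appendices 1-4.

The next result shows that the rate is sharp for every distribution of the weights.

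**Theorem 2.** *Let $X_0$ have any distribution. Let $h\ge0$, $e\in(0,1)$, and $K_0,K_1\in(0,1]$ be any functions of $X_0$, with $0<Eh<\infty$. For $D\in[\log n,n]$, let $\mathcal R^\circ$ be given by (1) with $\mathcal W$ replaced by $\mathcal W^\circ=h/(\kappa\min_ae_aK_a)$.*

*There exist additional baseline covariates and a family of at most $\exp(D)$ designs, all with PS $e$, with the following property. For every estimator $\hat\Delta$, some design in the family and some outcome distribution satisfy $\mathcal W^\circ\le\mathcal W\le4\mathcal W^\circ$ and*

$$E|\hat\Delta-\Delta_h(\tau)|\ge\mathcal R^\circ/256\ge\mathcal R_h/1024 .$$

The estimator in Theorem 2 may use the PS and the covariate distribution, so the bound also applies to the overlap tilt. The proof is in Web Appendix 5.

### *Comparison of weighting schemes*

**Corollary 1.** *Let $N=nE\{e(1-e)\}\ge D$. Every tilt satisfies*

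$$\mathcal R_h\ge\tfrac14\big(N^{-1/2}+D/N\big).$$

*If the censoring scores $\pi_a(\tau_a)/e_a$ are at least $\underline K>0$, then the overlap tilt satisfies $\mathcal R_{OW}\le\underline K^{-1}(N^{-1/2}+D/N)$.*

Thus OW minimizes the rate to within a factor $4/\underline K$, for every PS distribution and every outcome distribution. Table 1 contrasts OW with IPTW. Both the corollary and the table are derived in Web Appendix 6.

**Table 1.** Minimax rates. Constants depend on the stated bounds and tail constants.

| Target | Scores | Order of $\mathcal R_h$ |
|---|---|---|
| IPTW | Both bounded below | $n^{-1/2}+D/n$ |
| IPTW | $P(\pi_\wedge<x)\asymp x^\gamma$ for $0<x\le1$, with $\gamma>0$ | $n^{-1/2}+(D/n)^{\gamma/(1+\gamma)}$ |
| OW | Any PS with $N\ge D$; censoring scores bounded below | $N^{-1/2}+D/N$ |

For $\gamma>1$, IPTW with known scores has finite variance. With estimated scores, root-$n$ accuracy over all models of dimension $D$ is nevertheless possible only when $D=O(n^{(\gamma-1)/(2\gamma)})$. For example, suppose that $\gamma=2$, $D\asymp\sqrt n$, and only the PS is extreme. The minimax rate is then $n^{-1/3}$ for the overall population and $n^{-1/2}$ for the overlap population. A comparison of asymptotic variances does not reveal this difference.

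### *Interval estimation*

**Corollary 2.** *Fix $t$, and let $\zeta_i(\theta)$ be the difference between the two arms' contributions $Z_{\bar m,i}(t^-)$, minus $\theta\tilde h_i$. Let $v$ be the variance of $\zeta_i\{\Delta_h(t)\}/\kappa$ given the first four parts. Consider any sequence of distributions satisfying (2), with $bD/n\to0$ and $bD/\sqrt{nv}\to0$ in probability. At $\theta=\Delta_h(t)$,*

$$\sum_i\zeta_i(\theta)\Big/\Big\{\sum_i\zeta_i(\theta)^2\Big\}^{1/2}$$

*converges to a standard normal distribution, where the sums run over the fifth part.*

A confidence set follows by solving a quadratic inequality in $\theta$.

## DISCUSSION

Extreme scores impose two costs. The first is variance inflation, measured by $V$. The second is amplification of the squared error $D/n$ made in learning the scores, measured by $b$. These two costs determine the minimax rate, and the cutoff that attains it discards a number of weights proportional to the effective dimension. Time-varying covariates add no further cost once the weight distribution and $D$ are given.

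The results also delimit the advantage of OW. It minimizes the rate when only treatment assignment is extreme. When censoring scores are extreme as well, Theorems 1 and 2 give the slower rate that can then apply to the overlap population.

There are three limitations. First, the lower bound holds for every weight distribution but for a least favorable model of dimension $D$. A particular parametric or smooth model may allow a faster rate. Second, Step 4 enumerates nets and can be computationally prohibitive. Third, the constants and the sample splitting have not been optimized, and we claim neither semiparametric efficiency nor good numerical performance in small samples.

## WEB MATERIAL

Throughout, $\lesssim$ hides a universal constant and $\varepsilon^2=D/n$. When applied to one subject, $P$ and $E$ refer to a new subject, with all fitted quantities held fixed. The symbols $\hat P$ and $\hat E$ refer to the same distribution of $F$ with design $\hat g$. We write $H_F=H(\hat g,g^*\mid F)$.

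### Web Appendix 1. Hellinger inequalities

The triangle inequality in $L_2$ gives, for an event $\mathcal A$ and a variable $|G|\le c$,

$$\big|P_g(\mathcal A\mid F)^{1/2}-P_{g'}(\mathcal A\mid F)^{1/2}\big|\le H(g,g'\mid F),\qquad E_gG^2\le2E_{g'}G^2+2c^2H^2(g,g'). \tag{5}$$

Let $q_a=(\pi_{g,a}\pi_{g',a})^{1/2}$. The Hellinger affinity given $F$ is $\sum_a\{q_a(\tau_a)+\int_0^{\tau_a}q_a\sqrt{\lambda_{g,a}\lambda_{g',a}}\}$. Since $q_a'=-q_a(\lambda_{g,a}+\lambda_{g',a})/2$,

$$H^2(g,g'\mid F)=\sum_a\Big\{(\sqrt{e_{g,a}}-\sqrt{e_{g',a}})^2+\int_0^{\tau_a}q_a(\sqrt{\lambda_{g,a}}-\sqrt{\lambda_{g',a}})^2\Big\}. \tag{6}$$

The following inequality takes the place of a positivity assumption.

**Lemma 1.** *Let $v(u)=|\log(e_{g,a}/e_{g',a})|+\int_0^u|\lambda_{g,a}-\lambda_{g',a}|$. For $0\le u\le\tau_a$,*

$$\pi_{g,a}(u)\min\{v(u),1\}^2\le7H^2(g,g'\mid F).$$

*Proof.* If $v(0)>1$, then (6) is at least $e_{g,a}\{1-\exp(-1/2)\}^2\ge e_{g,a}/7$. Otherwise, because $\pi_{g,a}$ is nonincreasing and $v$ is continuous, it suffices to treat $v(u)\le1$.

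The inequality $x\le4\sinh(x/4)$ for $x\ge0$ gives $v(0)\le2|\sqrt{e_{g,a}}-\sqrt{e_{g',a}}|/\sqrt{q_a(0)}$. By Cauchy-Schwarz and (6),

$$v(u)^2\le H^2(g,g'\mid F)\Big\{\frac4{q_a(0)}+\int_0^u\frac{2(\lambda_{g,a}+\lambda_{g',a})}{q_a}\Big\}=\frac{4H^2(g,g'\mid F)}{q_a(u)} .$$

Finally, $q_a(u)\ge\pi_{g,a}(u)\exp(-1/2)$ and $4\exp(1/2)<7$. ∎

**Lemma 2.** *With probability at least $1-1/n$, $EH_F^2\lesssim\varepsilon^2$.*

*Proof.* This is the argument of [15] for a finite family. Let $g_0\in\mathcal G_0$ attain $\alpha_0$. For $g\in\mathcal G_0$, put $H_g=H(g,g^*)$ and

$$x=\sqrt{p_{g_0}},\quad y=\sqrt{p_g},\quad z=\sqrt{p_{g^*}},\quad \mu=(x+y)/2,\quad \psi=(y-x)/(y+x).$$

We have $z^2\psi=(z-\mu)^2\psi+z(y-x)-(y^2-x^2)/4$ and $z\psi=(z-\mu)\psi+(y-x)/2$. Hence

$$E\psi\le\tfrac14(\alpha_0+H_g)^2+\tfrac12(\alpha_0^2-H_g^2)\le\tfrac54\alpha_0^2-\tfrac18H_g^2,\qquad E\psi^2\le2(\alpha_0^2+H_g^2).$$

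Using $\exp(s)\le1+s+s^2$ for $|s|\le1$, we obtain $E\exp(\psi/32)\le\exp\{(2\alpha_0^2-H_g^2/16)/32\}$. Also, $n_0\alpha_0^2\le D$ by (2). Markov's inequality and a union bound show that, with probability at least $1-\exp(-D)$,

$$Q(g_0,g)\le66D-n_0H_g^2/16\qquad\text{for all }g\in\mathcal G_0 .$$

By antisymmetry and the definition of $\hat g$, $-Q(g_0,\hat g)=Q(\hat g,g_0)\le\max_gQ(g_0,g)\le66D$. Thus $n_0H_{\hat g}^2/16\le132D$. ∎

We work on the event of Lemma 2 in Web Appendices 2-4.

### Web Appendix 2. The cutoff

For $x<1/2$, we have $P_h(\mathcal W\le x)\le xE\pi_\wedge\le x$. Therefore $b\ge1/2$ and $\mathcal R_h\ge D/(2n)$. Theorem 1 is trivial when $b\varepsilon^2$ exceeds a universal constant, so we may assume $b\varepsilon^2<1$ and $k\le n_0$.

Put $B^*=\kappa b$. Right continuity in (1) gives

$$E\{hI(h>B^*\pi_\wedge)\}\le B^*\varepsilon^2. \tag{7}$$

For the overlap tilt, $\mathcal W\ge1/(2\kappa)$, so $b\varepsilon^2<1$ implies $B^*\ge1/2$. In that case (6) gives $|\sqrt{\hat h}-\sqrt h|\le\sqrt2H_F$. With $\hat\pi_\wedge=\min_a\hat\pi_a(\tau_a)$, both cases therefore satisfy

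$$|\sqrt{\hat h}-\sqrt h|\le2\sqrt{B^*}H_F,\qquad|\sqrt{\hat\pi_\wedge}-\sqrt{\pi_\wedge}|\le H_F. \tag{8}$$

**Lemma 3.** *Let $\mathcal L=\{\hat h\ge B\hat\pi_\wedge,\ \hat h>0\}$. For a suitable universal $c_0$, with probability at least $1-2/n$,*

$$B\le8B^*,\qquad E(hI_{\mathcal L})\lesssim B^*\varepsilon^2 .$$

*Proof.* Let $\mathcal A=\{\hat h\ge4B^*\hat\pi_\wedge\}$. On $\mathcal A\cap\{h\le B^*\pi_\wedge\}$, (8) gives $\sqrt{\hat h}\le\sqrt{\hat h}/2+3\sqrt{B^*}H_F$, so $\hat h\le36B^*H_F^2$. On $\{h>B^*\pi_\wedge\}$, use $\hat h\le2h+8B^*H_F^2$ and (7). Together these yield

$$E(\hat hI_{\mathcal A})\lesssim B^*\varepsilon^2. \tag{9}$$

A subject can have $\hat w\ge4B^*$ in arm $a$ only by remaining under observation until $\hat\pi_a\le\hat h/(4B^*)$. Hence $\hat P(\hat w\ge4B^*\mid F)\le\hat hI_{\mathcal A}/(2B^*)$. By (9) and (5), $P(\hat w\ge4B^*)\le c\varepsilon^2$ for a universal $c\ge1$.

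Take $c_0=9c$. The probability that at least $k$ of the $n_0$ weights reach $4B^*$ is at most $(3cD/k)^k\le3^{-k}\le1/n$. Outside this event, $B\le8B^*$.

Next, $P(\hat w>w_{(k)})$ is stochastically no larger than the $k$th smallest of $n_0$ uniform variables. By Chernoff's inequality it is at most $8k/n_0$, except with probability $\exp(-k)\le1/n$. Then (5) gives $\hat P(\hat w>w_{(k)})\lesssim\varepsilon^2$.

On $\mathcal L\setminus\mathcal A$, some arm satisfies $w_{(k)}<\hat h/\hat\pi_a(\tau_a)<4B^*$. Consequently,

$$E(\hat hI_{\mathcal L\setminus\mathcal A})\le4B^*\sum_a\hat P(A=a,\ \delta=1,\ \hat w>w_{(k)})\lesssim B^*\varepsilon^2 .$$

Combine this with (9) and $h\le2\hat h+8B^*H_F^2$. ∎

If $B=0$ on this event, then $\mathcal L=\{h>0\}$ and $b\varepsilon^2\gtrsim1$. We may thus assume $B>0$.

### Web Appendix 3. The bias

Fix an arm and suppress its index. Put $\rho(u)=\pi(u)/\hat\pi(u)$, $\rho(0-)=1$, $f^*=f_{g^*}$, and $x^*=x_{g^*}$. By construction,

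$$\bar h\le B\hat\pi(\sigma),\qquad \bar h\le B\min(\hat e_0,\hat e_1),\qquad E\{W(u)\mid F\}=\bar h\rho(u)\quad(0\le u\le\sigma).$$

Since $|\min(z,2)-\min(z',2)|\le\sqrt8\,|\sqrt z-\sqrt{z'}|$, identity (6) gives

$$\bar h(x_g-x_{g'})^2\le8BH^2(g,g'\mid F). \tag{10}$$

For a signed measure $f$ determined by $F$, with $|f|$ bounded, define the linear functional

$$\Gamma_t(f)=E\Big[\frac{W(\sigma)}B\int\{Y(t)-\bar m(u,t)\}f(du)\Big].$$

**Lemma 4.** *For all $t\in\mathcal T$, $\;|EZ_{\bar m}(t)-E\{\tilde hY(t)\}-B\Gamma_t([f^*])|\lesssim B\varepsilon^2$.*

*Proof.* Given $F$, the last integrand in (3) is deterministic and bounded by 1. With $\nu=E(dW\mid F)$, it therefore suffices to show that $|\nu-\bar h\rho(\sigma)[f^*]|\lesssim BH_F^2$.

Let $\nu'(du)=\bar h\rho(u-)f^*(du)$. Then $\nu=\nu'$ on $(0,\sigma]$. For a known tilt, $\nu(\{0\})=\bar h(z-1)$ with $z=e_a/\hat e_a$. For the overlap tilt, $W(0)-\tilde h=\hat e_a\{I(A=a)-\hat e_a\}$, so $\nu(\{0\})=\bar h(1-z)$ with $z=e_{1-a}/\hat e_{1-a}$. In both cases,

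$$|\nu-\nu'|=\bar h(z-2)_+\le2\bar h(\sqrt z-1)^2\le2BH_F^2 .$$

Let $v$ be as in Lemma 1 for the pair $(g^*,\hat g)$.

*Case $v(\sigma)\le1$.* Here $\rho\le3$, $|\rho(u-)-\rho(\sigma)|\le3v(\sigma)$, and $|f^*|\le|x^*|+v(\sigma)$. Also, $|f^*-[f^*]|\le2|f^*|^2$. By Lemma 1 and (10), with $x_{\hat g}=0$,

$$|\nu'-\bar h\rho(\sigma)[f^*]|\lesssim\bar h\{v(\sigma)^2+(x^*)^2\}\lesssim BH_F^2 .$$

*Case $v(\sigma)>1$.* Let $u_1$ be the first time at which $v\ge1$. Lemma 1 bounds both $\pi(u_1)$ and $\hat\pi(u_1)$ by $7H_F^2$. Thus $\bar h$ and $\bar h\rho(\sigma)$ are at most $7BH_F^2$. The variation of $\nu'$ on $[0,u_1]$ is at most $4\bar h$. On $(u_1,\sigma]$ it is at most

$$\int_{u_1}^\sigma\bar h\rho(\hat\lambda+\lambda)\le\pi(u_1)\int_{u_1}^\sigma d(\bar h/\hat\pi)+B\int_{u_1}^\sigma\pi\lambda\le2B\pi(u_1)\le14BH_F^2 .\qquad∎$$

**Lemma 5.** *With probability at least $1-1/n$, every check $\ell$ of every level $j$ satisfies*

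$$|\Gamma_{t_\ell}(\phi_\ell)|\lesssim2^j\varepsilon^2+E\{W(\sigma)|\phi_\ell|^2\}/B .$$

*Proof.* The subject's own $Y(\cdot)$ is one of the candidates in (4). Hence $\sum_\ell s_\ell\phi_\ell(u)\{Y(t_\ell)-m_i(u,t_\ell)\}\le0$ at every $u$, and the total stake never increases. If $s_\ell^0$ is the initial stake, it follows that $\prod_i(1+r_{i\ell})\le1/s_\ell^0$.

Let $E_i$ denote expectation given all preceding subjects. Because $(1+r)^{-1}\le1-r+2r^2$ for $|r|\le1/2$, the variable

$$\prod_i(1+r_{i\ell})^{-1}\exp\Big\{\sum_i(E_ir_{i\ell}-2E_ir_{i\ell}^2)\Big\}$$

has mean at most 1. It exceeds $n/s_\ell^0$ with probability at most $s^0_\ell/n$. The initial stakes sum to at most 1, so with probability at least $1-1/n$, all checks satisfy

$$\sum_iE_ir_{i\ell}\le2\sum_iE_ir_{i\ell}^2+2\log(1/s_\ell^0)+\log n .$$

The left side equals $n_0\Gamma_{t_\ell}(\phi_\ell)$, since $r_{i\ell}$ is affine in $m_i$. Moreover, $r_{i\ell}^2\le W(\sigma)|\phi_\ell|^2/B$. Counting checks and using $D\ge\log n$ gives $\log(1/s^0_\ell)\lesssim2^jD$. Replacing $\eta$ by $-\eta$ gives the other sign. ∎

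**Lemma 6.** *On the event of Lemma 5, $\max_{t\in\mathcal T}|\Gamma_t([f^*])|\lesssim\varepsilon^2$.*

*Proof.* We use chaining with truncation, in the spirit of [20]. Put $\omega=\bar h\min\{1,\rho(\sigma)\}/B$, so that $\omega\le\min\{\bar h/B,\pi(\sigma)\}$. If $\rho(\sigma)>2$, then (5) gives $\bar h\rho(\sigma)/B\le\pi(\sigma)\le12H_F^2$. Hence, for any function $0\le G\le c$ of $F$,

$$E\{W(\sigma)G\}/B\le2E(\omega G)+12c\,EH_F^2. \tag{11}$$

Define $\|f\|^2=E\{\omega\min(|f|,1)^2\}$. The functional $\|\cdot\|$ satisfies the triangle inequality. Lemma 1 and (10) give $\|f_g-f^*\|\le6H(g,g^*)$.

Let $g_j$ attain $\alpha_j$. Set $g_{-1}=\hat g$ and $\alpha_{-1}=H(\hat g,g^*)$. Since $f_{\hat g}=0$,

$$f^*=\sum_{j=0}^{J+1}d_j,\qquad d_j=f_{g_j}-f_{g_{j-1}}\ \ (j\le J),\qquad d_{J+1}=f^*-f_{g_J}.$$

For $j\le J$, put $\bar\alpha_j=\alpha_j+\alpha_{j-1}+2^{-j}\varepsilon$. By (2) and Lemma 2,

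$$\|d_j\|\le6\bar\alpha_j,\qquad\sum_{j\le J}2^{j/2}\bar\alpha_j\lesssim\varepsilon,\qquad\|d_{J+1}\|\le6\alpha_J\le6\varepsilon^2. \tag{12}$$

Let $\eta_j$ be the smallest power of 2 that is at least $\max(1,2^{j/2}\varepsilon/\bar\alpha_j)$. Then $\eta_j\le2^{2j}$, and (12) gives $\eta_j\asymp2^{j/2}\varepsilon/\bar\alpha_j$. Define $\tilde f=\sum_{j\le J}\eta_j^{-1}[\eta_jd_j]$. By (12), $|\tilde f|\le\sum_j\eta_j^{-1}\lesssim1$. Lemma 5 and (11) give

$$|\Gamma_t(\tilde f)|\lesssim\sum_{j\le J}\Big(\frac{2^j\varepsilon^2}{\eta_j}+\eta_j\bar\alpha_j^2\Big)\lesssim\varepsilon\sum_{j\le J}2^{j/2}\bar\alpha_j\lesssim\varepsilon^2 .$$

It remains to control $G=|[f^*]-\tilde f|$, which is bounded by a universal constant. Put $y_j=\min(|d_j|,1)$ and $y=\sum_{j\le J+1}y_j$. If $y>1/2$, then $G\lesssim y^2$. If $y\le1/2$, then $[f^*]=f^*$ and

$$G\le y_{J+1}+\sum_{j\le J}y_jI(\eta_jy_j>\tfrac12)\le y_{J+1}+2\sum_{j\le J}\eta_jy_j^2 .$$

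Therefore

$$E(\omega G)\lesssim\|d_{J+1}\|+\sum_{j\le J}\eta_j\bar\alpha_j^2+\Big(\sum_{j\le J+1}\|d_j\|\Big)^2\lesssim\varepsilon^2 .$$

By (11), $|\Gamma_t([f^*]-\tilde f)|\lesssim\varepsilon^2$. ∎

### Web Appendix 4. Proofs of Theorem 1 and Corollary 2

*Bias on the grid.* Outside $\mathcal L$, we have $\bar h=\hat h$ and $T'=T^{(a)}$. For the overlap tilt, $E(\tilde h\mid F)=h+(e-\hat e)^2$ and $|e-\hat e|\le2H_F$. In both cases,

$$|E(\tilde h\mid F)-h|\le hI_{\mathcal L}+8B^*H_F^2 .$$

Lemmas 3, 4, and 6 now give

$$|E\tilde h-\kappa|+\max_{t\in\mathcal T}|EZ_{\bar m}(t)-\kappa S_h^{(a)}(t)|\lesssim B^*\varepsilon^2. \tag{13}$$

*Between grid points.* The largest spacing of $n_0$ uniform variables exceeds $2\log n/n_0$ with probability at most $(n_0+1)/n^2\le1/n$. The interval $(t^-,t]$ contains no grid point. By the quantile transformation, with probability at least $1-1/n$,

$$\sup_tP(A=a,\ C>\sigma,\ t^-<T'\le t)\lesssim\varepsilon^2 .$$

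By (5), the same bound holds under $\hat P$. Since $\bar h\le B\hat\pi(\sigma)$, we get $E\{\bar hI(t^-<T'\le t)\}\lesssim B^*\varepsilon^2$. With (8) and Lemma 3, this yields

$$\sup_t\kappa\{S_h^{(a)}(t^-)-S_h^{(a)}(t)\}\lesssim B^*\varepsilon^2. \tag{14}$$

*Sampling error.* Let $M=\max\{\tilde h,\sup_{0\le u\le\sigma}W(u)\}\le B$. The total variation of $W$ is at most $3M$. Split $dW$ in the first expression of (3) into its positive and negative parts. This writes $Z_{\bar m}$ as a signed sum of three processes, each monotone in $t$ and bounded by $3M$.

A monotone family has nested subgraphs, so it is a VC-subgraph class of index at most 2. For such a class with envelope $G$, the expected supremum of the centered empirical mean is $\lesssim(EG^2/n_0)^{1/2}$ [21, Theorems 2.6.7 and 2.14.1]. It thus suffices to bound $EM^2$.

Direct integration gives

$$\hat E\Big\{\sup_{0\le u\le\sigma}W(u)^2\,\Big|\,F\Big\}=\bar h^2\Big\{\int_0^\sigma\frac{\hat\lambda}{\hat\pi}+\frac1{\hat\pi(\sigma)}\Big\}\le\frac{2\bar h^2}{\hat\pi(\sigma)} .$$

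For a known tilt, $\hat E(\tilde h^2\mid F)=\bar h^2$. For the overlap tilt, $\hat E(\tilde h^2\mid F)\le\hat h$, while $B^*$ and $\hat h/\hat\pi_\wedge$ are both at least $1/2$. In both cases,

$$\hat E(M^2\mid F)\lesssim\hat h\min(B^*,\hat h/\hat\pi_\wedge)=(B^*)^2\,\chi\Big(\sqrt{\hat h/B^*},\sqrt{\hat\pi_\wedge}\Big)^2,$$

where $\chi(x,y)=x\min(1,x/y)$. This function is 2-Lipschitz in $x$ and 1-Lipschitz in $y$. By (8), removing the hats changes $\chi$ by at most $5H_F$. Applying (5),

$$EM^2\lesssim E\{h\min(B^*,h/\pi_\wedge)\}+(B^*\varepsilon)^2=\kappa^2(V+b^2\varepsilon^2).$$

Since $D\ge1$, it follows that $(EM^2/n_0)^{1/2}\lesssim\kappa\mathcal R_h$.

*Conclusion.* Define

$$\mathcal E_1=\sup_t\Big|n_0^{-1}\sum_iZ_{\bar m,i}(t^-)-\kappa S_h^{(a)}(t)\Big|,\qquad \mathcal E_2=\Big|n_0^{-1}\sum_i\tilde h_i-\kappa\Big| .$$

By (13), (14), and the sampling bound, the conditional mean of $\mathcal E_1+\mathcal E_2$ is $\lesssim\kappa\mathcal R_h$. The clipped ratio has uniform error at most $2(\mathcal E_1+\mathcal E_2)/\kappa$. This follows from the ratio formula if $\mathcal E_2\le\kappa/2$, and from clipping otherwise.

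A running minimum cannot increase the uniform distance to a nonincreasing function. The excluded events have total probability at most $5/n\lesssim\mathcal R_h$, and the error on them is at most 1. This proves Theorem 1. ∎

*Proof of Corollary 2.* Take $\theta=\Delta_h(t)$ and condition on the first four parts. With probability tending to 1, the $\zeta_i/\kappa$ are independent and identically distributed, are bounded by a multiple of $b$, and have mean $O(bD/n)$ by (13) and (14). This mean is $o(\sqrt{v/n})$. Since $b/\sqrt{nv}\to0$, Lyapunov's theorem applies, and Chebyshev's inequality gives $\sum_i\zeta_i^2/(n_0\kappa^2v)\to1$ in probability. ∎

### Web Appendix 5. Proof of Theorem 2

We perturb the observation probability and the outcome together, following the mixture method of [22]. Normalize $\kappa=1$, and let $b$ and $V$ refer to $\mathcal W^\circ$. We use Le Cam's bound: if two sample distributions have $\chi^2$ divergence at most 1 and their estimands differ by $x$, the maximum absolute risk is at least $x/4$. One of the two may be a mixture of distributions that share an estimand value.

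*Construction.* Add independent uniform signs $\xi_1,\dots,\xi_M$ to the covariates, where $M=\lfloor\exp(D)\rfloor-1\ge\exp(D)/2$. Failure times equal $\tau$ or $2\tau$, each with conditional probability $1/2$ unless stated otherwise.

On $(0,\tau/2]$, censoring has a constant hazard with retention probability $K_a(X_0)$. A subject followed to $\tau/2$ is then retained with probability $\theta\in[1/4,3/4]$, and is otherwise censored at a uniform time in $(\tau/2,\tau]$. Design 0 has $\theta=1/2$.

Every such design satisfies $\mathcal W^\circ\le\mathcal W\le4\mathcal W^\circ$. Its critical level is therefore at most $4b$ and its capped mean is at most $4V$. Hence $\mathcal R_h\le4\mathcal R^\circ$.

*The term $bD/n$.* By (1), $P_h(\mathcal W^\circ>b/2)>bD/(2n)$. Thus, for some arm $a$, the set $\mathcal S=\{h>e_aK_ab/2\}$ satisfies

$$P_h(\mathcal S)>\frac{bD}{4n},\qquad E(e_aK_aI_{\mathcal S})\le\frac{2P_h(\mathcal S)}b .$$

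Put $s^2=bD/\{16nP_h(\mathcal S)\}<1/4$. Modify only arm $a$ on $\mathcal S$, as follows.

- Under $P_l$, for $1\le l\le M$, both $\theta$ and the probability of surviving beyond $\tau$ equal $(1+s\xi_l)/2$. Then $\Delta_h(\tau)=0$.
- Under $P_0$, use design 0 and survival probability $(1+s^2)/2$. Then $|\Delta_h(\tau)|=bD/(32n)$.

The observed likelihood ratio is $dP_l/dP_0=1+\xi_lG$. Here $G=0$ unless the subject belongs to $\mathcal S$, receives $a$, and is followed to $\tau/2$. For such a subject, $G=-s$ after censoring, $G=2s/(1+s^2)$ after observed survival, and $G=0$ after observed failure.

Under $P_0$, $G$ is independent of the signs, and

$$nE_0G^2\le\tfrac32ns^2E(e_aK_aI_{\mathcal S})\le3D/16 .$$

Cross terms vanish, so

$$\chi^2\Big(M^{-1}\sum_{l=1}^MP_l^n,\ P_0^n\Big)=\frac{(1+E_0G^2)^n-1}M\le2\exp(-13D/16)<1,$$

using $D\ge\log5$. The maximum risk is at least $bD/(128n)$.

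*The term $\sqrt{V/n}$.* If $b>\sqrt{nV}$, this term is smaller than $bD/n$ and the proof is complete. Otherwise use design 0. At each $X_0$, change the survival probability in the arm with the smaller $e_aK_a$ by

$$\frac{\min(\mathcal W^\circ,b)}{2\sqrt{nV}}\le\frac12 ,$$

upward if that arm is 1 and downward if it is 0. This changes $\Delta_h(\tau)$ by $\frac12\sqrt{V/n}$. The $\chi^2$ divergence for one subject is

$$\frac{E\{\min_a(e_aK_a)\min(\mathcal W^\circ,b)^2\}}{2nV}\le\frac1{2n}.$$

For the sample it is at most $\exp(1/2)-1<1$, so the maximum risk is at least $\frac18\sqrt{V/n}$. The larger of the two lower bounds is at least $\mathcal R^\circ/256$. ∎

### Web Appendix 6. Proof of Corollary 1 and derivation of Table 1

For every tilt, $P_h(\mathcal W\le x)\le xE\pi_\wedge\le2xN/n$. Put $x_0=n/(4N)$. For $x\le x_0$, the assumption $N\ge D$ gives $P_h(\mathcal W>x)\ge1/2>xD/n$. Therefore $b\ge x_0$ and $V\ge x_0/2$, which proves the first claim.

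For OW, $\mathcal W\le n/(N\underline K)$, so $V\le b\le n/(N\underline K)$. This proves the second claim and the last row of Table 1. In the first row, $b\asymp V\asymp1$.

In the second row, $P(\mathcal W>x)\asymp x^{-\gamma}$ for $x\ge1$, so $b\asymp(n/D)^{1/(1+\gamma)}$. Then $V$ has order $1$, $\log(2+b)$, or $b^{1-\gamma}$ according as $\gamma>1$, $\gamma=1$, or $\gamma<1$. In the last two cases, $D\ge\log n$ implies $\sqrt{V/n}=O(bD/n)$. ∎
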